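# A Short Proof of Strong Convergence of a Relaxed Extragradient Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Yu, Kang, and Kwun that their relaxed extragradient algorithm converges strongly for a consistent split feasibility problem in Hilbert spaces. We keep their stepsize bounds and their assumption that the viscosity parameters tend to zero and have divergent sum. Their three conditions on successive differences of parameters are not needed. The proof rests on one penalty inequality and uses no a priori bound on the iterates, no asymptotic regularity, and no subsequences.

## 1. Introduction

Many inverse problems, for example in image reconstruction and radiation therapy planning, place one convex constraint on the unknown and another on its image under a linear operator. Censor and Elfving [1] modeled this situation by the split feasibility problem, whose solution set is

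$$\Xi=\{x\in C: Ax\in Q\}. \tag{1}$$

Throughout, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded, linear, and nonzero (so that $2/\|A\|^2$ is defined). We write $B=A^*(I-\operatorname{proj}_Q)A$.

The basic method for this problem is Byrne's CQ algorithm [2],

$$x^{k+1}=\operatorname{proj}_C\,(x^k-\omega Bx^k). \tag{2}$$

In infinite dimensions it converges in general only weakly. To obtain convergence in norm, Xu [3] added a vanishing Tikhonov term:

$$x^{k+1}=\operatorname{proj}_C\big((1-\alpha_k\omega_k)x^k-\omega_kBx^k\big). \tag{3}$$

Ceng et al. [4] studied a weakly convergent extragradient version. Yu, Kang, and Kwun [5] then combined a relaxed extragradient step with a viscosity term in the sense of Moudafi [6]; their method is Algorithm 3 below. They proved its strong convergence [5, Theorem 6] when $\Xi\ne\emptyset$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and

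$$\lambda_{k+1}-\lambda_k\to0,\qquad \delta_{k+1}-\delta_k\to0,\qquad \mu_{k+1}-\mu_k\to0. \tag{4}$$

Their proof bounds the iterates, obtains $\|x^{k+1}-x^k\|\to0$ from (4) and a lemma of Suzuki, and shows that the residuals vanish. It then identifies weak cluster points by maximal monotonicity and concludes with Xu's lemma on real sequences [7].

Shorter methods are known for theorems of this type. Maingé [8] avoids estimating $\|x^{k+1}-x^k\|$ along the whole sequence by selecting indices at which the error increases. This selection is packaged in lemmas of Saejung and Yotkaew [9] and of He and Yang [10], and there are general convergence theorems for sequences of quasi-nonexpansive mappings [11, 12]. A known variant moves the residual, divided by $\alpha_k$, into the error term of the recursion and selects indices realizing an extreme limit of that term (compare [13, 14]). In view of these works, it is to be expected that (4) is superfluous. Our contribution is the proof.

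These methods still begin by bounding the iterates, and they all examine a specially chosen subsequence. We replace this part of the work by an inequality valid at every point of $C$ (Lemma 2). Once it is inserted in the one-step estimate, it only remains to maximize a quadratic in one real variable.

## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. The projection $\operatorname{proj}_D$ is nonexpansive and satisfies

$$\langle x-\operatorname{proj}_Dx,\ z-\operatorname{proj}_Dx\rangle\le0,\qquad x\in H,\ z\in D. \tag{5}$$

For $p,q,h\in H$ and $t\in(0,1]$, convexity of $\|\cdot\|^2$, applied to the points $p$ and $q+h/t$, gives

$$\|(1-t)p+tq+h\|^2\le(1-t)\|p\|^2+t\|q\|^2+2\langle h,q\rangle+\frac{\|h\|^2}{t}. \tag{6}$$

We measure infeasibility by

$$r(x)=\operatorname{dist}(Ax,Q)=\|Ax-\operatorname{proj}_QAx\|. \tag{7}$$

This function is continuous and convex, so $\Xi=\{x\in C:r(x)\le0\}$ is closed and convex. We need the two standard estimates

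$$\|Bx\|\le\|A\|\,r(x),\qquad \langle Bx,x-v\rangle\ge r(x)^2,\qquad x\in H_1,\ v\in\Xi. \tag{8}$$

The first is immediate. The second follows from (5), since $Av\in Q$ and

$$\langle Bx,x-v\rangle=r(x)^2+\langle Ax-\operatorname{proj}_QAx,\ \operatorname{proj}_QAx-Av\rangle .$$

The next fact is classical, and we include its usual proof.

**Lemma 1.** *Nonempty bounded closed convex sets $K_1\supset K_2\supset\cdots$ in a Hilbert space have a common point.*

*Proof.* Let $p_n=\operatorname{proj}_{K_n}0$. For $m\ge n$ we have $p_m\in K_n$, so (5) gives $\|p_m-p_n\|^2\le\|p_m\|^2-\|p_n\|^2$. Thus the bounded sequence $\{\|p_n\|^2\}$ is nondecreasing, and $\{p_n\}$ is Cauchy. Its limit lies in every $K_n$. $\square$

**Lemma 2.** *Let $v\in\Xi$ and $u\in H_1$ satisfy $\langle u,z-v\rangle\le0$ for all $z\in\Xi$. For any $\gamma,\varepsilon>0$ there is $N>0$ such that*

$$2\langle u,x-v\rangle\le\gamma\|x-v\|^2+\gamma\varepsilon+Nr(x),\qquad\forall x\in C. \tag{9}$$

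*Proof.* The sets

$$K_n=\{x\in C:\ \gamma\|x-v\|^2+\gamma\varepsilon+nr(x)\le2\langle u,x-v\rangle\},\qquad n\ge1, \tag{10}$$

are closed, convex, and decreasing, and they lie in the ball $\|x-v\|\le2\|u\|/\gamma$. A common point $z$ would satisfy both $r(z)=0$ and $\langle u,z-v\rangle>0$, contrary to the hypothesis. By Lemma 1, some $K_N$ is empty, which gives (9). $\square$

The idea behind Lemma 2 is not new. After completing the square, the lemma expresses the convergence of optimal values in the exterior penalty method [15] for a projection onto $\Xi$. It is also a global, penalized form of the variational inequality for approximate fixed points that is used to eliminate weak compactness in proof mining; see Kohlenbach [16] and Ferreira et al. [17, Section 2].

## 3. Main Results

Let $F:C\to H_1$ satisfy $\|Fx-Fy\|\le\iota\|x-y\|$ for all $x,y\in C$, where $0\le\iota<1$. If $\Xi\neq\emptyset$, Banach's contraction principle gives a unique $v\in\Xi$ with $v=\operatorname{proj}_\Xi Fv$.

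**Algorithm 3** (see [5]). Starting from any $x^0\in C$, compute for $k\ge0$

$$\begin{aligned}
y^k&=\operatorname{proj}_C\big[x^k-\delta_kBx^k+\alpha_k(Fx^k-x^k)\big],\\
x^{k+1}&=\operatorname{proj}_C\big[x^k-\lambda_kBy^k+\mu_k(y^k-x^k)\big],
\end{aligned} \tag{11}$$

where $\alpha_k,\mu_k\in(0,1)$, $\ \delta_k,\lambda_k\in[a,b]\subset(0,2/\|A\|^2)$, and $\lambda_k\le2\mu_k/\|A\|^2$.

The following is [5, Theorem 6] with the hypotheses (4) deleted.

**Theorem 4.** *If $\Xi\ne\emptyset$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$, then the iterates $x^k$ of Algorithm 3 converge in norm to the point $v=\operatorname{proj}_\Xi Fv$.*

*Proof.* Put

$$u=Fv-v,\qquad \gamma=\frac{1-\iota^2}{2},\qquad s_k=\|x^k-v\|^2,\qquad r_k=r(x^k).$$

By (5), $\langle u,z-v\rangle\le0$ for all $z\in\Xi$. Fix $\varepsilon>0$ and take $N$ from Lemma 2.

Since $\operatorname{proj}_C$ is nonexpansive and fixes $v$, (11) gives

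$$\|x^{k+1}-v\|\le\|(1-\mu_k)(x^k-v)+\mu_k(y^k-v)-\lambda_kBy^k\|, \tag{12}$$

$$\|y^k-v\|\le\|\alpha_k(Fx^k-Fv)+(1-\alpha_k)(x^k-v)+(\alpha_ku-\delta_kBx^k)\|. \tag{13}$$

Apply (6) to (12) with $t=\mu_k$ and $h=-\lambda_kBy^k$. By (8) and $\lambda_k\|A\|^2\le2\mu_k$,

$$\begin{aligned}
s_{k+1}&\le(1-\mu_k)s_k+\mu_k\|y^k-v\|^2-\lambda_k\Big(2-\frac{\lambda_k\|A\|^2}{\mu_k}\Big)r(y^k)^2\\
&\le(1-\mu_k)s_k+\mu_k\|y^k-v\|^2 .
\end{aligned} \tag{14}$$

Apply (6) to (13) with $t=1-\alpha_k$ and $h=\alpha_ku-\delta_kBx^k$. Using $\|Fx^k-Fv\|^2\le\iota^2s_k$, and then (8) and (9), we get

$$\begin{aligned}
\|y^k-v\|^2&\le(1-2\gamma\alpha_k)s_k+2\langle\alpha_ku-\delta_kBx^k,\,x^k-v\rangle+\frac{\|\alpha_ku-\delta_kBx^k\|^2}{1-\alpha_k}\\
&\le(1-\gamma\alpha_k)s_k+\gamma\alpha_k\varepsilon+R_k,
\end{aligned} \tag{15}$$

where

$$R_k=N\alpha_kr_k-2\delta_kr_k^2+\frac{(\alpha_k\|u\|+\delta_k\|A\|r_k)^2}{1-\alpha_k}. \tag{16}$$

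This is a quadratic in $r_k$ with leading coefficient $-\delta_k\big(2-\delta_k\|A\|^2/(1-\alpha_k)\big)$. For all large $k$ we have $\alpha_k\le1/2$, and this coefficient is at most $-c$, where $c=a(2-b\|A\|^2)/2>0$. With $M=N+4b\|A\|\|u\|$, it follows that

$$R_k\le-cr_k^2+M\alpha_kr_k+2\|u\|^2\alpha_k^2\le\Big(\frac{M^2}{4c}+2\|u\|^2\Big)\alpha_k^2, \tag{17}$$

whatever the value of $r_k$. Since $\alpha_k\to0$, there is $m$ such that $R_k\le\gamma\alpha_k\varepsilon$ for all $k\ge m$. Substituting (15) into (14) now yields

$$s_{k+1}-2\varepsilon\le(1-\gamma\mu_k\alpha_k)(s_k-2\varepsilon),\qquad k\ge m. \tag{18}$$

The factors $1-\gamma\mu_k\alpha_k$ are positive, so

$$s_k\le2\varepsilon+s_m\prod_{j=m}^{k-1}(1-\gamma\mu_j\alpha_j),\qquad k>m. \tag{19}$$

The product tends to $0$, because $\mu_j\ge a\|A\|^2/2$ and $\sum_j\alpha_j=\infty$. Hence $\limsup_ks_k\le2\varepsilon$. As $\varepsilon>0$ was arbitrary, $x^k\to v$. $\square$

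*Remark 5.* The shortest route to Theorem 4 that we know from earlier work is to adapt the methods of [8–14]. Written out in full, it has six parts:

1. an induction showing that the iterates are bounded;
2. a one-step estimate for $s_k$;
3. a selection of indices, by a case distinction or an extreme limit;
4. a proof that the residual vanishes along these indices;
5. the extraction of a weak cluster point and a proof that it lies in $\Xi$;
6. Xu's lemma [7].

The proof above keeps the second part and omits the first, third, and fourth. Lemmas 1 and 2, which do not involve the algorithm, take the place of the fifth. The sixth reduces to its constant-error case (18)–(19). Nothing is quoted beyond the basic properties of projections and distance functions and Banach's contraction principle.
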